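# On the robustness of proximal primal-dual dynamics: exact conditions for input-to-state stability and for boundedness under arbitrary variation of the objective

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We study the continuous-time primal-dual dynamics of the proximal augmented Lagrangian for a convex function with a Lipschitz gradient plus several convex regularizers composed with fixed matrices. Assuming that a saddle point exists, we prove that these dynamics are input-to-state stable with respect to the saddle set if and only if the displacement of their equilibria under constant disturbances is bounded by a class $\mathcal K$ function. Neither strong convexity nor a rank condition is needed. For a compact saddle set, the disturbance margin equals the distance from the problem to infeasibility or unboundedness. We then let the objective terms and penalty parameters vary arbitrarily fast within a compact family. Trajectories are uniformly ultimately bounded if and only if every frozen problem has a nonempty compact saddle set. The amplification is at most cubic in a static condition number. For three-operator splitting dynamics with proximal parameter below $4/L_f$, where $L_f$ is the Lipschitz constant, the same characterizations hold and the amplification is at most linear. Both orders are attained.**

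*Index Terms—* **Composite optimization, input-to-state stability, Lyapunov functions, operator splitting, proximal augmented Lagrangian, switched systems, time-varying optimization.**

## I. Introduction

We examine how proximal algorithms for convex problems with several non-smooth regularizers respond to persistent errors and to changes in the problem. Both are unavoidable when gradients are estimated, states are quantized, or the algorithm serves as a feedback controller [1].

The Proximal Augmented Lagrangian (PAL) of Dhingra, Khong, and Jovanović [2] converts such a problem into a smooth saddle point problem, to which Arrow-Hurwicz-Uzawa dynamics [3] apply. Ozaslan, Hassan-Moghaddam, and Jovanović [4] proved global asymptotic stability for any number of regularizers when the saddle set is compact. They also proved it for a continuous-time version of Davis-Yin splitting [5]. Ozaslan, Patrinos, and Jovanović [6] later dispensed with compactness, and they obtained exponential stability under structural conditions on the functions or the matrices.

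Asymptotic stability of a compact set protects only against disturbances whose admissible size may shrink as the initial condition grows. The global notion is input-to-state stability (ISS) [7]. For primal-dual dynamics, Cherukuri, Mallada, Low, and Cortés [8] established ISS for strongly convex problems with linear equality constraints. Robustness also follows from global exponential stability or contractivity, which are available under strong convexity together with rank or range conditions [2], [6], [9], [10]. Recent work studies common Lyapunov matrices [11], or adds regularization to handle time dependence [12]. To our knowledge, no necessary and sufficient condition for ISS of PAL dynamics has been given.

More is known for gradient flows, where gradient dominance conditions yield ISS [13], [14]. For convex gradient flows, the theory of Brézis and Haraux [15], [16] also excludes resonance under periodic forcing. Primal-dual dynamics oscillate, and these conclusions do not carry over to them in general. With the ordinary Lagrangian, they can be globally asymptotically stable under every constant disturbance and diverge under a sinusoidal one (Remark 1).

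We show that this cannot happen for PAL dynamics. Their robustness is decided by static properties of the optimization problem.

1. For a fixed problem with a saddle point, ISS is equivalent to a bound on the equilibria under constant disturbances (Theorem 1). If the saddle set is compact, the exact margin is a distance to ill-posedness in the sense of Renegar [17], with the matrices unperturbed (Corollary 1).
2. Let the functions and penalty parameters vary within a compact family, with the matrices fixed and with no dwell time or rate bound. Then trajectories are uniformly ultimately bounded exactly when each frozen saddle set is nonempty and compact (Theorems 2 and 3). Bounded measurement errors of any size preserve boundedness.
3. Both characterizations hold for the splitting dynamics of [4] when $\mu<4/L_f$ (Theorem 4). Under time variation, the worst amplification is cubic in a condition number for PAL dynamics and linear for splitting dynamics (Theorem 5).

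Thus, although compactness is not needed for the convergence proved in [4], it is exactly the condition for robust boundedness.

Section II introduces the dynamics and their structural properties. Sections III-A and III-B treat disturbances and time variation, Section III-C treats splitting, and Section III-D gives lower bounds. Section IV contains closing remarks.

## II. Problem formulation and background

Consider the problem

$$\underset{x}{\text{minimize}}\;\; \varphi(x):=f(x)+\sum_{i=1}^r g_i(T_ix) \tag{1}$$

with $x\in\mathbb R^n$ and $T_i\in\mathbb R^{m_i\times n}$. We stack the $T_i$ into $T\in\mathbb R^{m\times n}$ and write $g(z):=\sum_i g_i(z_i)$. Norms are Euclidean, $\|\cdot\|_\infty$ is the essential supremum of the norm of a signal, and $|w|_S$ is the distance from $w$ to a set $S$.

*Assumption 1:* The function $f$ is convex, $\nabla f$ is $L_f$-Lipschitz with $L_f>0$, and each $g_i:\mathbb R^{m_i}\to\mathbb R\cup\{+\infty\}$ is proper, closed, and convex.

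For $w=(x,y)$, define the operator

$$A(w):=\big(\nabla f(x)+T^Ty,\;\partial g^*(y)-Tx\big)$$

where $g^*$ is the conjugate of $g$. The inclusion $(c,b)\in A(w)$ is the KKT system of the tilted and shifted problem

$$\underset{x}{\text{minimize}}\;\; f(x)-\langle c,x\rangle+g(Tx+b). \tag{2}$$

Given $\mu_i>0$ and the Moreau envelopes $M_{\mu_ig_i}$, the PAL is

$$\mathcal L(w):=f(x)+\sum_i\Big(M_{\mu_ig_i}(T_ix+\mu_iy_i)-\tfrac{\mu_i}{2}\|y_i\|^2\Big).$$

Its primal-dual dynamics are $\dot w=-F(w)$, where

$$F(w):=(\nabla_x\mathcal L,\,-\nabla_y\mathcal L)=\big(\nabla f(x)+T^T\eta,\;\Gamma(y-\eta)\big). \tag{3}$$

Here, $\eta_i:=\nabla M_{\mu_ig_i}(T_ix+\mu_iy_i)$ and $\Gamma:=\mathrm{diag}(\mu_iI)$. The saddle set is $S:=F^{-1}(0)$. We fix a constant $\Lambda$ and a linear map $J$,

$$\Lambda\ge L_f+\|T\|^2/\mu_{\min}+\mu_{\max},\qquad Jw:=(T^Ty,\,0),$$

and note that $J^2=0$, $\|J\|\le\Lambda/2$, and $|\langle Jw,w\rangle|\le\Lambda\|w\|^2/4$.

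We call a vector field $G$ *admissible* if it is $\Lambda$-Lipschitz and $H:=G-J$ satisfies, for all $w$ and $w^\circ$,

$$\langle G(w)-G(w^\circ),\,w-w^\circ\rangle\ \ge\ \tfrac1\Lambda\|H(w)-H(w^\circ)\|^2. \tag{4}$$

If $G$ is admissible, so is $G(\cdot+e)-d$ for any vectors $e$ and $d$. The next lemma is an incremental form of the dissipation estimate in [4].

*Lemma 1:* Under Assumption 1, $F$ is admissible. Moreover, $F(x,y)=(c,b)$ if and only if $(c,b)\in A(x,y-\Gamma^{-1}b)$.

*Proof:* The vector $\eta$ is characterized by $\eta\in\partial g(z)$ with $z=Tx+\Gamma(y-\eta)$. Substituting $b=\Gamma(y-\eta)$ gives the second claim.

Let $\Delta$ denote differences between two points, and write $F=(F_x,F_y)$. Monotonicity of $\partial g$ and cocoercivity of $\nabla f$ give

$$\begin{aligned}\langle\Delta F,\Delta w\rangle&=\langle\Delta\nabla f,\Delta x\rangle+\langle\Delta z,\Delta\eta\rangle+\|\Gamma^{-1/2}\Delta F_y\|^2\\&\ge\tfrac1{L_f}\|\Delta\nabla f\|^2+\|\Gamma^{-1/2}\Delta F_y\|^2.\end{aligned}$$

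Since $H=(\nabla f-T^T\Gamma^{-1}F_y,\;F_y)$,

$$\|\Delta H\|\le\|\Delta\nabla f\|+\big(\|T\|^2/\mu_{\min}+\mu_{\max}\big)^{1/2}\|\Gamma^{-1/2}\Delta F_y\|,$$

and the Cauchy-Schwarz inequality yields (4). Finally, $\mathcal L$ is the difference of two convex functions with $\Lambda$-Lipschitz gradients. Hence $\frac\Lambda2\|w\|^2\pm\mathcal L$ are both convex, and $\nabla\mathcal L$ is $\Lambda$-Lipschitz. ∎

A continuous monotone map $G$ on a Euclidean space is maximal monotone and has the following properties [18, Ch. 12].

- (M1) The set $G^{-1}(0)$ is closed and convex, and $I+\tau G$ is onto for all $\tau>0$.
- (M2) The range of $G$ and its convex hull have the same interior.
- (M3) The set $G^{-1}(\xi)$ is nonempty and bounded if and only if $\xi\in\operatorname{int}\operatorname{ran}G$. The preimage of a compact subset of this interior is bounded.

For $F$, this interior does not depend on the penalty parameters:

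$$\Omega:=\operatorname{int}\operatorname{ran}F=\operatorname{int}C_1\times\operatorname{int}C_2, \tag{5}$$

$$C_1:=\operatorname{dom}f^*+T^T\operatorname{dom}g^*,\qquad C_2:=\operatorname{dom}g-\operatorname{ran}T.$$

Indeed, Lemma 1 gives $\operatorname{ran}F=\operatorname{ran}A\subseteq C_1\times C_2$. Conversely, if $(c,b)$ is interior to this product, then (2) and its dual both satisfy the relative interior condition of Fenchel's theorem [19, Cor. 31.2.1]. Both optimal values are then attained and equal, so a KKT pair exists.

## III. Robustness of proximal gradient flow algorithms

We first subject a fixed problem to additive disturbances and then allow the problem itself to vary. The second setting requires a Lyapunov function that does not depend on $f$, $g$, or the $\mu_i$.

### A. Primal-dual dynamics with disturbances

Let $d$ be measurable and essentially bounded, and consider

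$$\dot w=-F(w)+d(t). \tag{6}$$

Errors in evaluating $\nabla f$ or the proximal operators enter in this form. For $\delta>0$, we call (6) *$\delta$-ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that

$$|w(t)|_S\le\beta(|w(0)|_S,t)+\gamma(\|d\|_\infty)$$

for all $w(0)$, all $t\ge0$, and all $\|d\|_\infty\le\delta$. We call it *ISS* if one such estimate holds for all bounded $d$.

The *static gain* measures how far constant disturbances move the equilibria:

$$s(\rho):=\sup\{|w|_S:\ \|F(w)\|\le\rho\},\qquad \rho^\star:=\sup\{\rho\ge0:\ s(\rho)<\infty\}.$$

*Theorem 1:* Let Assumption 1 hold and let $S$ be nonempty, possibly unbounded.

(a) If $\|d\|_\infty\le\delta<\rho$ and $s(\rho)<\infty$, then every solution of (6) satisfies

$$\limsup_{t\to\infty}|w(t)|_S\le\frac{21\,\Lambda\,\rho\,s(\rho)^2}{(\rho-\delta)^2}. \tag{7}$$

(b) If $s(0^+)=0$ and $0<\delta<\rho^\star$, then (6) is $\delta$-ISS. If $s(0^+)>0$ or $\delta>\rho^\star$, it is not.

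(c) System (6) is ISS if and only if $s(0^+)=0$ and $\rho^\star=\infty$.

*Proof:* Each point $w$ is an equilibrium for the constant disturbance $d=F(w)$. Thus $\delta$-ISS forces $s\le\gamma$ on $[0,\delta]$, which proves the necessity claims.

For sufficiency, we may assume that $S$ is not the whole space. The function $\mathcal L$ has a constant value $\mathcal L^\star$ on the convex set $S$, where its gradient vanishes. Define

$$W(w):=\tfrac12|w|_S^2+\tfrac1{2\Lambda}\big(\mathcal L(w)-\mathcal L^\star\big).$$

Since $\nabla\mathcal L$ is $\Lambda$-Lipschitz,

$$\tfrac14|w|_S^2\le W(w)\le\tfrac34|w|_S^2,\qquad\|\nabla W(w)\|\le\tfrac32|w|_S. \tag{8}$$

Let $w\notin S$, let $p$ be its projection onto $S$, and put $u:=(w-p)/|w|_S$. Along (6),

$$\dot W=\langle d-F,\,w-p\rangle+\tfrac1{2\Lambda}\big(\|F_y\|^2-\|F_x\|^2+\langle\nabla\mathcal L,d\rangle\big). \tag{9}$$

The second component of $H$ is $F_y$, so (4) gives $\langle F,w-p\rangle\ge\|F_y\|^2/\Lambda$. Therefore,

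$$\dot W\le-\tfrac1{2\Lambda}\|F(w)\|^2+\tfrac32|w|_S\|d\|. \tag{10}$$

This estimate is not enough far from $S$, because $F$ can remain bounded there. We obtain a second estimate by comparing $w$ with an equilibrium of a disturbed system.

Put $R:=s(\rho)$, $\vartheta:=(\rho-\delta)/(2\rho)\le\frac12$, and $\ell:=R/\vartheta$. The point $p+(\rho/\Lambda)u$ shows that $R\ge\rho/\Lambda$. By (M1), there is a vector $q$ with

$$q+(\ell/\rho)F^\circ=\ell u,\qquad F^\circ:=F(p+q).$$

Monotonicity gives $\langle F^\circ,q\rangle\ge0$, that is, $\|q\|^2\le\ell\langle u,q\rangle$. It follows that $\|\ell u-q\|\le\ell$, so $\|F^\circ\|\le\rho$ and $|p+q|_S\le R$. Since $S$ lies in the half-space $\langle u,\cdot-p\rangle\le0$, we get $\langle u,q\rangle\le R$. Consequently,

$$\|q\|^2\le R^2/\vartheta,\qquad\langle F^\circ,u\rangle\ge\rho(1-\vartheta)=\delta+\vartheta\rho. \tag{11}$$

Let $a:=F(w)-F^\circ$. Applying (4) at $w$ and $p+q$ gives

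$$\langle F(w),w-p\rangle\ge(\delta+\vartheta\rho)|w|_S+\tfrac1\Lambda\|a_y\|^2-\|a\|\|q\|.$$

The expression in parentheses in (9) is at most $\|a_y\|^2-\|a_x\|^2+3\rho\|a\|+2\rho^2$. Using $\rho\le\Lambda R$ and maximizing over $\|a\|$, we obtain

$$\begin{aligned}\dot W&\le-\vartheta\rho|w|_S-\tfrac1{2\Lambda}\|a\|^2+\big(\|q\|+\tfrac32R\big)\|a\|+\Lambda R^2\\&\le-\vartheta\rho|w|_S+\Lambda\|q\|^2+\tfrac{13}4\Lambda R^2\\&\le-\vartheta\rho|w|_S+3\Lambda R^2/\vartheta.\end{aligned} \tag{12}$$

By (8) and (12), $\limsup|w(t)|_S\le3\sqrt3\,\Lambda R^2/(\vartheta^2\rho)$, which proves (a).

For (b), fix $\rho\in(\delta,\rho^\star)$ and put $r_1:=4\Lambda R^2/(\vartheta^2\rho)$. Since $s(0^+)=0$, the nondecreasing function $\alpha(\tau):=\inf\{\|F(w)\|:|w|_S\ge\tau\}$ is positive for $\tau>0$. We distinguish two regions.

- If $|w|_S\ge r_1$, then (12) gives $\dot W\le-\vartheta\rho|w|_S/4$.
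- If $s\big(\sqrt{6\Lambda r_1\|d\|}\big)<|w|_S<r_1$, then $\|F(w)\|^2>6\Lambda r_1\|d\|$, and (10) gives $\dot W\le-\alpha(|w|_S)^2/(4\Lambda)$.

The threshold $\min\{r_1,s(\sqrt{6\Lambda r_1\|d\|})\}$ is bounded and tends to zero with $\|d\|$. Hence there are $\chi,\alpha_0\in\mathcal K$ such that

$$|w|_S\ge\chi(\|d\|)\quad\Longrightarrow\quad\dot W\le-\alpha_0(|w|_S).$$

Together with (8), this yields $\delta$-ISS by the usual scalar comparison argument [7], which does not use compactness of $S$.

For (c), use this construction with $(\delta,\rho)=(1,2)$ when $\|d\|\le1$. When $\|d\|>1$, take $(\delta,\rho)=(\|d\|,2\|d\|)$ in (12). This gives $\dot W\le-|w|_S/8$ for $|w|_S\ge32\Lambda s(2\|d\|)^2/\|d\|$. The combined threshold is locally bounded and vanishes at zero, so the same argument applies. ∎

*Remark 1:* Theorem 1 fails without augmentation. The ordinary Lagrangian for minimizing $\log\cosh x$ subject to $x=0$ gives

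$$\dot x=-\tanh x-y+d_1,\qquad\dot y=x+d_2.$$

Every constant $d$ produces a globally asymptotically stable equilibrium of norm at most $2\|d\|$. For $d=(2\cos t,0)$, however, the derivative of $x\cos t+y\sin t$ is at least $2\cos^2t-|\cos t|$. This has positive mean, so every trajectory is unbounded. The mechanism is the resonance studied by Lazer and Leach [20].

For a compact saddle set, the conditions of Theorem 1 become explicit.

*Corollary 1:* Let Assumption 1 hold and let $S$ be nonempty and compact. Then $s(0^+)=0$ and $\rho^\star=\min\{\rho_1,\rho_2\}>0$, where

$$\begin{aligned}\rho_1&:=\inf\{\|c\|:\ \varphi-\langle c,\cdot\rangle\text{ is unbounded below}\},\\ \rho_2&:=\inf\{\|b\|:\ Tx+b\notin\operatorname{dom}g\text{ for all }x\}.\end{aligned}$$

In particular, (6) is ISS if and only if $\varphi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ and $\operatorname{dom}g-\operatorname{ran}T=\mathbb R^m$.

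*Proof:* By (M3), $0\in\Omega$, and $s(\rho)$ is finite whenever the closed ball of radius $\rho$ lies in $\Omega$. Boundedness of these preimages and continuity of $F$ give $s(0^+)=0$.

Suppose instead that the ball contains a boundary point $\xi$ of $\Omega$. If $s(\rho)$ were finite, a limit of preimages along the segment $[0,\xi)$ would show that $F^{-1}(\xi)$ is nonempty and bounded. This contradicts (M3). Thus $\rho^\star$ is the distance from $0$ to the complement of $\Omega$.

Since $0\in\operatorname{int}C_2$, Fenchel's theorem gives $\operatorname{dom}\varphi^*=C_1$, and the formula follows from (5). Finally, $\varphi^*$ is finite everywhere exactly when $\varphi$ grows superlinearly. ∎

*Remark 2:* We record three consequences, none of which requires a rank condition.

- If $f$ is strongly convex and all $g_i$ are finite-valued, then $\Omega$ is the whole space and (6) is ISS.
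- For the lasso $\frac12\|Ex-h\|^2+\lambda\|x\|_1$ with $\lambda>0$ and $\ker E\ne\{0\}$, the margin is exactly $\lambda\min\{\|u\|_1:Eu=0,\ \|u\|=1\}$.
- If $f$ and the $g_i$ are piecewise linear-quadratic and $S\neq\emptyset$, then $F$ is piecewise affine. Robinson's theorem [21] gives $s(\rho)=O(\rho)$ near zero, so (6) is $\delta$-ISS for some $\delta>0$, even when $S$ is unbounded.

### B. Primal-dual dynamics for arbitrarily varying problems

For $\rho,R>0$, we call $G$ *$(\rho,R)$-solvable* if every $\xi$ with $\|\xi\|\le\rho$ equals $G(w)$ for some $\|w\|\le R$. By Lemma 1, $F$ has this property if (2) has a KKT pair of norm at most $R-\rho/\mu_{\min}$ whenever $\|(c,b)\|\le\rho$. The associated condition number is

$$\kappa:=\Lambda R/\rho.$$

A $\Lambda$-Lipschitz field can be $(\rho,R)$-solvable only if $\kappa\ge1$.

*Theorem 2:* Let $w$ be locally absolutely continuous with $\dot w(t)=-G_t(w(t))$ for almost all $t\ge0$. Let every $G_t$ be admissible, with the same $J$ and $\Lambda$, and $(\rho,R)$-solvable. Then

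$$\|w(t)\|\le\max\big\{\|w(0)\|-\rho t/5,\ 36\kappa^3R\big\}+2\kappa R. \tag{13}$$

*Proof:* We show that

$$U(w):=\frac12\|w\|^2+\frac{2R^2}{\rho}\,\frac{P(w)}{\|w\|},\qquad P(w):=\langle Jw,w\rangle=\langle Tx,y\rangle \tag{14}$$

is a common Lyapunov function outside a ball. The cross term $P$ is familiar from the strongly convex case [9]. Dividing it by $\|w\|$ removes the need for strong convexity.

After rescaling time and space, we may take $\Lambda=R=1$ and $\rho=1/\kappa$. Fix $G=G_t$ and $w\ne0$, and write $v:=\|Jw\|$ and $h:=\|H(w)\|$.

Following the comparison device in [15], choose $\|w^\circ\|\le1$ with $G(w^\circ)=w/(\kappa\|w\|)$. Put $h_0:=\|H(w)-H(w^\circ)\|$. By (4),

$$\begin{aligned}\langle G(w),w\rangle&\ge\|w\|/\kappa+h_0^2+\langle G(w)-G(w^\circ),w^\circ\rangle\\&\ge\|w\|/\kappa+h_0^2-h_0-v-\langle Jw^\circ,w^\circ\rangle.\end{aligned} \tag{15}$$

We have $\langle Jw^\circ,w^\circ\rangle\le\frac14$. Also $\|H(w^\circ)\|\le\frac32$, so $h\le h_0+\frac32$. The elementary inequality $h_0^2-h_0-\frac14\ge\frac12(h_0+\frac32)^2-5$ then gives

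$$\langle G(w),w\rangle\ge\|w\|/\kappa+\tfrac12h^2-v-5. \tag{16}$$

The cross term compensates for $-v$. Since $J^2=0$,

$$\langle\nabla P(w),G(w)\rangle=v^2+\langle Jw,H(w)\rangle+\langle w,JH(w)\rangle\ge v^2-\|w\|h. \tag{17}$$

Now $\nabla U=(1-2\kappa P/\|w\|^3)\,w+2\kappa\nabla P/\|w\|$. For $\|w\|\ge2\kappa$, the coefficient of $w$ lies in $[\frac34,\frac54]$. Combining (16) and (17), and minimizing over $v$ and $h$, we obtain

$$\begin{aligned}\langle\nabla U,G\rangle&\ge\frac{3\|w\|}{4\kappa}+\Big(\frac{2\kappa v^2}{\|w\|}-\frac54v\Big)+\Big(\frac38h^2-2\kappa h\Big)-\frac{25}4\\&\ge\frac{3\|w\|}{4\kappa}-\frac{25\|w\|}{128\kappa}-\frac83\kappa^2-\frac{25}4\ \ge\ \frac{\|w\|}{2\kappa}-9\kappa^2.\end{aligned} \tag{18}$$

Thus $\dot U\le-\|w\|/(4\kappa)$ in the region $\|w\|\ge36\kappa^3$. There, $|2U-\|w\|^2|\le\kappa\|w\|$, so $\sqrt{2U}$ differs from $\|w\|$ by at most $\kappa$ and

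$$\tfrac{\mathrm d}{\mathrm dt}\sqrt{2U}\le-\frac{\|w\|}{4\kappa(\|w\|+\kappa)}\le-\frac1{5\kappa}.$$

If $\|w(t)\|>36\kappa^3$, integrate from the last earlier time at which $\|w\|=36\kappa^3$, or from $0$ if there is none. Undoing the scaling gives (13). ∎

We next turn this estimate into a necessary and sufficient condition.

*Assumption 2:* The set $\Theta$ is a compact metric space. Each $\theta\in\Theta$ specifies functions that satisfy Assumption 1, penalty parameters, and a vector $d_\theta$. The matrix $T$ and the constant $\Lambda$ are common to all $\theta$. With $F_\theta$ given by (3), the field $G_\theta:=F_\theta-d_\theta$ is continuous in $\theta$ at each $w$.

Every finite collection of such problems with the same $T$ qualifies. Let $S_\theta:=G_\theta^{-1}(0)$. For a measurable signal $\theta(\cdot)$ and a bounded measurable error $e(\cdot)$, consider

$$\dot w=-G_{\theta(t)}\big(w+e(t)\big). \tag{19}$$

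*Theorem 3:* Let Assumption 2 hold.

(a) Suppose that every $S_\theta$ is nonempty and compact. Then there are $\rho,R>0$ such that, for all signals, every solution of (19) satisfies (13) with $R$ replaced throughout by $R+\|e\|_\infty$.

(b) Suppose that some $S_\theta$ is empty or unbounded. Then, with this constant $\theta$ and $e=0$, no bounded set attracts all trajectories. Moreover, an arbitrarily small constant additive disturbance makes every trajectory diverge.

(c) In case (a), let $\Theta_0\subseteq\Theta$ be a nonempty closed set on which $S_\theta$ equals a fixed set $S$. Then there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that

$$|w(t)|_S\le\beta(|w(0)|_S,t)+\gamma(\nu),\qquad\nu:=\operatorname*{ess\,sup}_{t\ge0}\big(\operatorname{dist}(\theta(t),\Theta_0)+\|e(t)\|\big).$$

*Proof:* (a) Fix $\theta_0$. By (M3), there are finitely many points $w_j$ such that the convex hull of the $G_{\theta_0}(w_j)$ contains a ball of radius $3\rho_0>0$ about the origin. For $\theta$ near $\theta_0$, the hull of the $G_\theta(w_j)$ contains the ball of radius $2\rho_0$. By (M2), each $\xi$ with $\|\xi\|\le\rho_0$ equals $G_\theta(w)$ for some $w$.

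Choose $j$ with $\langle G_\theta(w_j),w\rangle\ge2\rho_0\|w\|$. Monotonicity gives

$$\rho_0\|w\|\le\langle G_\theta(w_j)-\xi,w\rangle\le\langle G_\theta(w_j)-\xi,w_j\rangle,$$

which bounds $w$ uniformly for $\theta$ near $\theta_0$. A finite cover of $\Theta$ provides $(\rho,R)$ for which all $G_\theta$ are solvable. The field $G_\theta(\cdot+e)$ is then admissible and $(\rho,R+\|e\|)$-solvable, so Theorem 2 applies.

(b) By (M2) and (M3), the origin is not interior to the convex hull of $\operatorname{ran}G_\theta$. Hence some unit vector $u$ satisfies $\langle G_\theta(w),u\rangle\le0$ for all $w$. The quantity $\langle w(t),u\rangle$ never decreases. Under the disturbance $\varepsilon u$, it grows at rate at least $\varepsilon$.

(c) Translate the coordinates and rescale time so that $0\in S$ and $\Lambda=1$. Part (a) gives a continuous increasing function $B$ with

$$|w(t)|_S\le\max\{|w(0)|_S-\rho t/5,\,0\}+B(\nu). \tag{20}$$

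We complement this with an estimate for small $\nu$. For $\theta\in\Theta_0$, inequality (4) shows that $H_\theta$ vanishes on $S$. With $v$ and $h$ as in the proof of Theorem 2, and $p$ the projection of $w$ onto $S$, it follows that $\langle G_\theta(w),w-p\rangle\ge h^2$. For $0<k\le\frac12$, put $U_k:=\frac12|w|_S^2+kP(w)$. By (17),

$$\langle\nabla U_k,G_\theta\rangle\ge h^2+kv^2-k\|w\|h\ge\tfrac k2\|G_\theta(w)\|^2-\tfrac{k^2}2\|w\|^2. \tag{21}$$

Let $B_1:=\max\{1,B(1)\}$. For an integer $j\ge1$, consider the compact shell $K_j:=\{w:1/j\le|w|_S\le2B_1\}$. On $\Theta_0\times K_j$, the norm $\|G_\theta(w)\|$ has a positive minimum. Choose $k$ so small that, on this set, the right-hand side of (21) is at least some $2c_j>0$ and $k|P|\le1/(4j^2)$.

By uniform continuity, there is $\nu_j\in(0,1]$ such that $\dot U_k\le-c_j$ along (19) in $K_j$ whenever $\nu\le\nu_j$. We take $\nu_j$ strictly decreasing to zero. Integrating over intervals spent in $K_j$ shows that, if $\nu\le\nu_j$ and $|w(0)|_S\le B_1$, then

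$$|w(t)|_S^2\le\max\{|w(0)|_S^2-2c_jt,\ j^{-2}\}+j^{-2}. \tag{22}$$

This holds for all $t\ge0$, because the right-hand side keeps the trajectory away from the outer boundary of $K_j$.

Choose $\gamma\in\mathcal K$ with $\gamma\ge2/j$ on $(\nu_{j+1},\nu_j]$ and $\gamma\ge B$ on $(\nu_1,\infty)$. Let $\beta_0(\tau,t)$ be the supremum of $\max\{|w(t')|_S-\gamma(\nu),0\}$ over all signals, all $t'\ge t$, and all $|w(0)|_S\le\tau$. By (20) and (22), $\beta_0$ is finite, and $\beta_0(\tau,t)\le\tau$ for $\tau\le1$.

After time $5\tau/\rho$, we have $|w|_S\le B(\nu)$, so signals with $\nu>\nu_1$ no longer contribute to $\beta_0$. For the others, fix $j_0$ and restart (22) at that time. After a further time $\max_{j\le j_0}B_1^2/(2c_j)$, we have $|w|_S\le\gamma(\nu)$ if $\nu>\nu_{j_0}$, and $|w|_S\le2/j_0$ otherwise. Hence $\beta_0(\tau,t)\to0$ as $t\to\infty$. Since $\beta_0$ is also monotone in each argument, it has a $\mathcal{KL}$ majorant [22]. ∎

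*Remark 3:* Take a single problem with a nonempty compact saddle set, and let $\Theta=\Theta_0$ be a compact box of positive penalty parameters. Part (c) gives ISS with respect to measurement errors of any size, uniformly over all rules for varying the $\mu_i$ in that box. No finite margin arises for this kind of error.

Theorems 2 and 3 also cover disturbances that leave $\Omega$ for part of the time.

*Corollary 2:* Let Assumption 1 hold.

(a) Let $d$ be bounded and suppose that, for some $\tau>0$, its averages $\bar d(t):=\frac1\tau\int_t^{t+\tau}d$ lie in a compact subset of $\Omega$. Then all solutions of (6) are bounded. In particular, periodic forcing of any amplitude with mean in $\Omega$ gives bounded solutions.

(b) Let $\mathcal B$ be a standard Brownian motion in $\mathbb R^{n+m}$ and let $\sigma>0$. The diffusion $\mathrm dw=-F(w)\,\mathrm dt+\sigma\,\mathrm d\mathcal B$ has a stationary distribution if and only if $S$ is nonempty and compact.

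*Proof:* (a) The signal $e(t):=\int_0^t(d-\bar d)$ satisfies $\|e\|_\infty\le\tau\|d\|_\infty$. The difference $\tilde w:=w-e$ solves $\dot{\tilde w}=-F(\tilde w+e)+\bar d$. By (M3), Theorem 3(a) applies with $\theta=\bar d$.

(b) Let $S$ be nonempty and compact. Modify (14) inside a ball to make it smooth and nonnegative. Its Hessian is then bounded, so by (18) the generator applied to $U$ tends to $-\infty$ as $\|w\|\to\infty$. This is Khasminskii's criterion for existence of a stationary distribution [23, Ch. 3].

Otherwise, the vector $u$ from the proof of Theorem 3(b) gives $\langle w(t)-w(0),u\rangle\ge\sigma\langle\mathcal B(t),u\rangle$. For every $a$, the probability that $\langle w(t),u\rangle>a$ then has lower limit at least $\frac12$. This excludes stationarity. ∎

### C. Splitting dynamics for problems with two regularizers

Let $r=2$ and $T_1=T_2=I$, and write $P_i:=\mathbf{prox}_{\mu g_i}$. The splitting dynamics of [4] are $\dot\zeta=-F_{\rm s}(\zeta)$ on $\mathbb R^n$, where

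$$F_{\rm s}(\zeta):=P_1(\zeta)-P_2\big(2P_1(\zeta)-\mu\nabla f(P_1(\zeta))-\zeta\big).$$

*Theorem 4:* Let Assumption 1 hold, let $0<\mu<4/L_f$, and take $\Lambda\ge4/(4-\mu L_f)$ and $J=0$. Then $F_{\rm s}$ is admissible, and Theorems 1–3 hold with $F_{\rm s}$ in place of $F$. The bound (13) improves to

$$\|\zeta(t)\|\le\max\big\{\|\zeta(0)\|-\rho t/2,\ \kappa R/2\big\}. \tag{23}$$

If the equilibrium set is nonempty and compact, then $s(0^+)=0$ and $\rho^\star$ is the distance from $0$ to the complement of

$$\Omega_{\rm s}:=\operatorname{int}(\operatorname{dom}g_1-\operatorname{dom}g_2)\ \cap\ \mu\operatorname{int}(\operatorname{dom}f^*+\operatorname{dom}g_1^*+\operatorname{dom}g_2^*).$$

*Proof:* We first recall the cocoercivity estimate behind [5], [24]. Put $x:=P_1(\zeta)$ and $\xi:=F_{\rm s}(\zeta)$. Then

$$u_1:=\zeta-x\in\mu\partial g_1(x),\qquad u_2:=\xi-u_1-\mu\nabla f(x)\in\mu\partial g_2(x-\xi). \tag{24}$$

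Adding $\langle\Delta u_1,\Delta x\rangle\ge0$ and $\langle\Delta u_2,\Delta x-\Delta\xi\rangle\ge0$ gives

$$\langle\Delta\xi,\Delta\zeta\rangle\ge\|\Delta\xi\|^2+\tfrac{\mu}{L_f}\|\Delta\nabla f\|^2-\mu\langle\Delta\nabla f,\Delta\xi\rangle\ge\big(1-\tfrac{\mu L_f}4\big)\|\Delta\xi\|^2.$$

This proves admissibility with $J=0$, and the proofs of Theorems 2 and 3 apply unchanged. In the original units, (15) now gives $\langle G(\zeta),\zeta\rangle\ge\rho\|\zeta\|-\Lambda R^2/4$, which implies (23).

For Theorem 1, take $W:=\frac12|\zeta|_S^2$. Then (8) holds, (10) follows from (4), and the derivation of (11) is unchanged. Moreover,

$$\dot W\le-\vartheta\rho|\zeta|_S-\|a\|^2/\Lambda+\|a\|\|q\|\le-\vartheta\rho|\zeta|_S+\Lambda R^2/(4\vartheta),$$

which implies (12). The rest of that proof uses only these inequalities.

Finally, (24) shows that $\xi\in\operatorname{ran}F_{\rm s}$ if and only if $\xi/\mu\in\nabla f(x)+\partial g_1(x)+\partial g_2(x-\xi)$ for some $x$. This is the KKT system of (2) with $c=\xi/\mu$ and $b=(0,-\xi)$. By (5) and the inclusion $\operatorname{ran}A\subseteq C_1\times C_2$, we get $\operatorname{int}\operatorname{ran}F_{\rm s}=\Omega_{\rm s}$. The argument of Corollary 1 completes the proof. ∎

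### D. Sharpness of the bounds

For fixed $\Lambda$, the ultimate bounds in (7) with $\delta=\rho/2$, in (13), and in (23) have orders $R^2/\rho$, $R^4/\rho^3$, and $R^2/\rho$. Each is attained up to an absolute constant.

*Theorem 5:* For all $0<\rho\le R/12$, there are examples with $L_f=\mu=1$ and $\Lambda\le3$ that have the following properties.

(a) A fixed problem has $s(\rho)\le R$, and (6) has a solution with $\|d\|_\infty=\rho/2$ and $|w(t)|_S\equiv R^2/(8\rho)$.

(b) A periodically varying problem with $T=I$ has $(\rho,R)$-solvable PAL fields, and the undisturbed dynamics have a solution with $\|x(t)\|\equiv2R^4/(12^4\rho^3)$. On the same problem, every trajectory of the splitting dynamics eventually has norm at most $2R^2/(3\rho)$.

(c) A periodically varying problem has $(\rho,R)$-solvable splitting fields and a solution with $\|\zeta(t)\|\equiv R^2/(72\rho)$.

*Proof:* (a) Take $f=0$, let $g$ be the indicator of $\{0\}\subset\mathbb R$, and let $T$ be the scalar $\omega:=2\rho/R$. Then $F(x,y)=(\omega^2x+\omega y,-\omega x)$, $S=\{0\}$, and $s(\rho)\le2\rho/\omega=R$. For $d=(\frac\rho2\cos\omega t,0)$, a solution is $w=\frac{\rho}{2\omega^2}(\cos\omega t,\sin\omega t)$.

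(b) Put $\omega:=12\rho/R\le1$ and introduce the rotating frame

$$u:=(\cos\omega t,\sin\omega t),\qquad u_\perp:=(-\sin\omega t,\cos\omega t).$$

Let $f$ be the Huber function on $\mathbb R^2$ with $\nabla f(x)=x\min\{1,2\rho/\|x\|\}$. Let $g_t$ be the indicator of the line $\{z:\langle u,z\rangle=z_0\}$, where the constant $z_0$ is chosen below and satisfies $|z_0|\le4\rho/\omega$.

To check solvability, let $\|(c,b)\|\le\rho$. Take $x=x_1u+x_2u_\perp$ with $x_1=z_0-\langle u,b\rangle$, so that $|x_1|\le5\rho/\omega$. At $x_2=\pm5\rho/\omega$, we have $\pm\langle\nabla f(x),u_\perp\rangle\ge\sqrt2\rho$. Some intermediate $x_2$ therefore makes $\hat y:=c-\nabla f(x)$ parallel to $u$. Then $(c,b)\in A(x,\hat y)$. By Lemma 1, $F(x,\hat y+b)=(c,b)$, and this point has norm at most $5\sqrt2\rho/\omega+4\rho\le R$.

The PAL dynamics are

$$\dot x=-\nabla f(x)-\lambda u,\qquad\dot y=\lambda u-y,\qquad\lambda=\langle u,x+y\rangle-z_0.$$

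Set $X:=2\rho/(\omega^4\sqrt{1+\omega^6})$ and

$$x=X(u_\perp-\omega^3u),\qquad\lambda=\omega(1+\omega^6)X,\qquad y=\frac{\lambda}{1+\omega^2}(u-\omega u_\perp).$$

Then $\|x\|=2\rho/\omega^4$ and $\nabla f(x)=\omega^4x$. Both differential equations follow from $\dot u=\omega u_\perp$ and $\dot u_\perp=-\omega u$. The equation for $\lambda$ holds with

$$z_0=-\omega^3X\Big(1+\frac{1+\omega^6}{1+\omega^2}\Big),$$

and $|z_0|\le2\omega^3X\le4\rho/\omega$, as required.

With $g_1=0$ and $g_2=g_t$, the splitting field is

$$F_{\rm s}(\zeta)=(\langle u,\zeta\rangle-z_0)\,u+\langle\nabla f(\zeta),u_\perp\rangle\,u_\perp.$$

The same intermediate value argument shows that it is $(\rho,R)$-solvable. Bound (23) with $\Lambda=4/3$ gives the last claim in (b).

(c) Keep this splitting field, and now take $X:=2\rho/(\omega^2\sqrt{1+\omega^2})$ and $z_0:=-2\omega X$. Again $|z_0|\le4\rho/\omega$. The curve $\zeta=X(u_\perp-\omega u)$ has norm $2\rho/\omega^2$, satisfies $\nabla f(\zeta)=\omega^2\zeta$, and solves $\dot\zeta=-F_{\rm s}(\zeta)$. ∎

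*Remark 4:* Theorem 3(a) fails if $T$ also varies. Take $f=\frac12\|x\|^2$ on $\mathbb R^2$, $\mu=1$, and $g$ the indicator of $\{1\}$. Let $T(t)=u(t)^T$, where $u$ rotates at an arbitrary frequency $\omega$. The frozen problems form a compact family with unique saddle points $(u,-1)$. Yet $x=u-\omega u_\perp$, $y=-1-\omega^2$ solves the PAL dynamics, so no ultimate bound is uniform in $\omega$.

## IV. Concluding remarks

For convex problems with a Lipschitz gradient and fixed matrices, we have reduced the robustness of PAL dynamics to static conditions. When a saddle point exists, constant disturbances decide ISS and determine its margin. Within a compact family, nonempty compact saddle sets are necessary and sufficient for uniform ultimate boundedness under arbitrary variation. The splitting dynamics with $\mu<4/L_f$ obey the same criteria, but their worst amplification under time variation is linear in the condition number, whereas that of PAL dynamics is cubic. All of these results concern continuous time. We leave open which discretizations preserve Theorem 3, and how fast the matrices $T_i$ may vary before it fails.
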